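# Sharp Thresholds for Estimating Collision Entropy under a Bounded Entropy Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Skorski proposed to measure the cost of estimating the collision entropy $H_2$ by an a priori bound $\Delta$ on the gap $H_2-H_3$. We determine how much such a bound can help. For sources with $H_2\le\log K$, we find the number of samples needed for additive error $\delta$ and failure probability $\epsilon$, up to universal constants, for all $\Delta$, all $\epsilon\le 1/3$ and all $1/K\le\delta\le1/20$.

At high precision the answer has a sharp threshold at $\Delta=\delta$. For $\Delta=(1-\eta)\delta$ and constant confidence it is $\Theta\big(K\eta^{-2}\log(1+\eta^2/(\delta\sqrt K))\big)$. Thus precision $\delta=1/K$ costs $\Theta(K\log K)$ samples at $\Delta=0.99\delta$ and $\Theta(K^{3/2})$ at $\Delta=\delta$. The smaller figure lies below the per-instance lower bound known for estimators that have no promise. For $\delta\le1/K$ and a fixed ratio $\Delta/\delta$ there is a second threshold at $\Delta=\delta/3$, below which the sample size does not depend on $\delta$.

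**Keywords:** Collision Entropy, Sample Complexity, Lower Bounds, Phase Transitions

## 1 Introduction

### 1.1 Collision Entropy and the Entropy Gap

Collision entropy controls how many nearly uniform bits universal hashing extracts from a source, and it is monitored in random number generators and in network traffic. Skorski [Sko] related the cost of estimating it to the *entropy gap* $H_2-H_3$, the difference between the Rényi entropies of orders two and three. The gap vanishes exactly for *flat* sources, which are uniform on their support, and it never exceeds $H_2/4$.

### 1.2 Estimating Collision Entropy with a Known Gap

We study the following question.

> **Estimation under a gap promise:** A source with unknown support satisfies $H_2\le\log K$ and $H_2-H_3\le\Delta$. What is the least number $n^*$ of independent samples from which $H_2$ can be estimated within $\delta$, with probability $1-\epsilon$?

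Logarithms are natural, and throughout we write
$$L=\log(1/\epsilon),\qquad \tau=e^{2\Delta}-1 .$$

**What is known.** Adar [Ada26] showed that, at constant confidence, the cost of a source with entropy $\log K$ and gap $\Delta$ is of order $\sqrt K/\delta+\tau/\delta^2$. His algorithm needs neither parameter, and his lower bound holds for each individual source. This suggests that knowing the gap is worthless. However, the lower bound concerns estimators that must be correct on all sources. An estimator with a promise need only be correct on the sources that keep it.

**The algorithms.** We use two estimators. Both draw $N\sim\mathrm{Poi}(n)$ samples, and $N_x$ denotes the frequency of the symbol $x$. An undefined output counts as a failure.

> **Algorithm 1: Capped collision estimator** (input: $n,\delta,\epsilon$)
>
> 1. Draw the samples and set $\beta=\delta n^2/(400L)$.
> 2. Compute $\hat v=\inf\{v>0:\ 2\sum_x\sum_{0\le i<N_x}\min(i/v,\beta)\le N^2\}$.
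> 3. Return $-\log\hat v$.

> **Algorithm 2: Smoothed support estimator** (input: $n,\delta,\epsilon$ and $\Delta=(1-\eta)\delta$)
>
> 1. Run Algorithm 1 with accuracy $\sqrt{\eta\delta}/200$ and call its output $\log u$.
> 2. Set $\gamma=\eta/100$, $\lambda=n/u$ and $\varphi(j)=\big(1-\gamma-j(j-1)/\lambda^2\big)_+$.
> 3. Set $f(j)=2\lambda^{-2}\sum_{i\ge0}\min(j,i+1)\varphi(i)$ and $F(y)=\mathbb E f(\mathrm{Poi}(\lambda y))$.
> 4. On fresh samples compute $\hat k=\big(\sum_xf(N_x)-F'(1)u\big)/\big(F(1)-F'(1)\big)$.
> 5. Return $\log\hat k-\Delta$.

**Why the gap helps.** Perturb a flat source on $S$ symbols slightly, keeping its gap below $\Delta$. To first order, $H_2$ stays in $[\log S-2\Delta,\log S]$. So if $\Delta<\delta$, one can count symbols instead of collisions and answer $\log S-\Delta$. Algorithm 2 makes this work for the whole class, including sources with many symbols of intermediate or tiny probability. Its score $f$ is constant near the typical frequency $\lambda$, so typical symbols contribute almost no noise.

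### 1.3 Our Contribution

In all statements $K\ge20$ is an integer, $0<\delta\le1/20$ and $0<\epsilon\le1/3$. The symbols $\asymp$, $\lesssim$ and $\gtrsim$ hide universal constants.

**Theorem 1.**

(a) *If $\delta\le\Delta\le\frac14\log K$, then*
$$n^*\asymp\frac{\sqrt{KL}}{\delta}+\frac{\tau L}{\delta^2}.$$

(b) *If $\Delta=(1-\eta)\delta$ with $0<\eta\le1$, and $\delta\ge1/K$, then*
$$n^*\asymp\min\left\{\frac{\sqrt{KL}+L}{\delta},\ \ \frac K{\eta^2}\log\Big(1+\frac{\eta^2}{\delta}\sqrt{\frac LK}\Big)+\frac L{\eta\delta}\right\}.$$

*The upper bounds hold for alphabets of any size. The lower bounds already hold on a known alphabet of $K$ symbols.*

Increasing $\Delta$ beyond $\frac14\log K$ does not change the class. Part (b) is our main result, and it simplifies at constant confidence.

**Corollary 1 (The critical window).** *If $\epsilon=1/3$, $\delta\ge1/K$ and $\Delta=(1-\eta)\delta$ with $0<\eta\le 1$, then*
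$$n^*\asymp\frac K{\eta^2}\log\Big(1+\frac{\eta^2}{\delta\sqrt K}\Big).$$

So the cost is $o(\sqrt K/\delta)$ exactly when $\eta^2\gg\delta\sqrt K$. In particular, at constant confidence the threshold is visible only when $\delta\ll K^{-1/2}$, where more than $K$ samples are needed. At still finer precision a second threshold appears.

**Theorem 2.** *Let $\delta\le1/K$ and $\Delta=\kappa\delta$ with $0\le\kappa<1$. For alphabets of unrestricted size, and with constants depending only on $\kappa$,*
$$n^*=\begin{cases}\Theta(K\log K+KL)&\text{if }\kappa<1/3,\\ \Theta(K\log K+L/\delta)&\text{if }1/3\le\kappa<1.\end{cases}$$

At constant confidence and very small $\delta$, the cost therefore moves from $K\log K$ to $1/\delta$ to $\sqrt K/\delta$ as $\Delta/\delta$ reaches $1/3$ and then $1$.

*Remark 1 (The bounds of [Sko]).* Theorem 1 of [Sko] states the bound $O(e^{2\Delta}L/\delta^2)$, with no dependence on $K$. The birthday bound for flat sources already rules this out; equation (6) there omits a variance term of order $n^2p_2$. Our theorems give the correct dependence. Corollary 1 of [Sko], the bound $O(\sqrt K L/\delta^2)$, is true and is tight at $\Delta=\frac14\log K$.

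| Work | Promise on the gap | Samples | Matching lower bound |
|---|---|---|---|
| [AOST15, Skó26] | none | $\sqrt K L/\delta^2$ | worst case |
| [Ada26], with medians | not used | $(\sqrt K/\delta+\tau/\delta^2)L$ | constant $\epsilon$, no promise |
| **This work** | $\delta\le\Delta\le\frac14\log K$ | $\sqrt{KL}/\delta+\tau L/\delta^2$ | yes |
| **This work** | $\Delta\le0.99\delta$, with $\delta\ge1/K$ | $K\log(1+\sqrt{L/K}/\delta)+L/\delta$ | yes |
| **This work** | $\Delta\le0.33\delta$, with $\delta\le1/K$ | $K\log K+KL$ | yes |

Table 1: Orders of sample sizes for collision entropy at most $\log K$.

### 1.4 Related Works

**Collision estimators.** Acharya et al. [AOST15] established the square-root dependence on the alphabet size. Obremski and Skorski [OS17] and Batu and Canonne [BC17] gave bounds in terms of the entropy itself. Skórski [Skó26] settled the worst case jointly in all parameters; at order two this is the endpoint $\Delta=\frac14\log K$ of Theorem 1(a). The closest work is [Ada26]. At constant confidence, Theorem 1(a) is essentially contained in it, and what part (a) adds is the dependence on $L$. We know of no earlier appearance of either threshold.

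**Uniformity testing.** The rate $(\sqrt{KL}+L)/\delta$ corresponds to high-confidence uniformity testing [DGPP18], and our perturbation of pairs of symbols is Paninski's [Pan08]. Algorithm 1 gives a quadratic statistic a linear tail, as in the Huber tester of Gupta and Price [GP22]. Solving a monotone equation for the estimate follows Catoni [Cat12].

**Sparse alternatives and occupancy.** Rates of the form $s\log(1+\sqrt K/s)$, and the second-moment method for proving them, are familiar from sparse detection and estimation [IS03, CCT17, BM21]. Our class has no sparsity constraint. Sparsity of order $K\delta/\eta^2$ emerges from the gap constraint. The case $\Delta=0$ is the classical problem of estimating the number of equally likely classes [Har68].

### 1.5 Applications

Our bounds also give the cost of detecting an entropy drop when both the healthy and the faulty source keep the promise. The savings disappear if only the healthy source keeps it.

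### 1.6 Organization

Section 2 contains definitions and two Poisson inequalities. Section 3 proves the theorems, Section 4 treats anomaly detection, and Section 5 concludes.

## 2 Preliminaries

A *source* is a probability mass function $p$ on $\mathbb N$ with finite support. We write $U_J$ for the uniform source on $\{1,\dots,J\}$.

**Definition 1 (Moments and entropies).** Let $p_\alpha=\sum_xp(x)^\alpha$ and $H_\alpha=(1-\alpha)^{-1}\log p_\alpha$. Put
$$k=1/p_2,\qquad t=p_3/p_2^2-1=e^{2(H_2-H_3)}-1 .$$

Note that $\sum_xp(x)(p(x)-p_2)^2=tp_2^2$. The bound $H_2-H_3\le H_2/4$ is the inequality $p_3\le p_2^{3/2}$.

**Definition 2 (Sample complexity).** The class $\mathcal C(K,\Delta)$ consists of the sources with $k\le K$ and $t\le\tau$. The number $n^*$ is the least $n$ for which some, possibly randomized, estimator $\hat H$ on $n$ independent samples satisfies $\Pr[|\hat H-H_2(p)|>\delta]\le\epsilon$ for every $p\in\mathcal C(K,\Delta)$.

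Write $Dg(j)=g(j+1)-g(j)$. For $Y\sim\mathrm{Poi}(\mu)$ we use the standard identities
$$\mathbb E[Yg(Y)]=\mu\,\mathbb Eg(Y+1),\qquad \frac{d}{d\mu}\mathbb Eg(Y)=\mathbb E\,Dg(Y),$$
and the tail bounds
$$\Pr[Y\ge\mu+z]\le e^{-z^2/(2(\mu+z))},\qquad \Pr[Y\le\mu-z]\le e^{-z^2/(2\mu)}.\tag{1}$$
With $\mathrm{Poi}(n)$ samples, the frequencies $N_x\sim\mathrm{Poi}(np(x))$ are independent. If $n\ge16L$, aborting after $2n$ samples adds at most $e^{-4L}$ to the failure probability.

**Lemma 1.** *If $Y\sim\mathrm{Poi}(\mu)$ and $|Dg|\le1$, then $\mathbb Ee^{g(Y)-\mathbb Eg(Y)}\le\mathbb E\exp\big(2\mu\,Dg(Y)^2\big)$.*

*Proof.* We use the entropy method, as in [BLM03]. Let $\mathrm{Ent}(Z)=\mathbb E[Z\log Z]-\mathbb EZ\log\mathbb EZ$. Wu's inequality [Wu00] states that
$$\mathrm{Ent}(e^{g})\le\mu\,\mathbb E\big[e^{g}\,(Dg\,e^{Dg}-e^{Dg}+1)\big].$$
Apply it to $sg$ with $0<s\le1$, and use $ze^z-e^z+1\le z^2$ for $z\le1$. With $\Gamma=2\mu(Dg)^2$, the variational formula for entropy gives
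$$\mathrm{Ent}(e^{sg})\le\tfrac{s^2}2\mathbb E[e^{sg}\Gamma]\le\tfrac{s^2}2\big(\mathrm{Ent}(e^{sg})+\mathbb Ee^{sg}\log\mathbb Ee^\Gamma\big).$$
Hence $\frac d{ds}\big(s^{-1}\log\mathbb Ee^{sg}\big)=\mathrm{Ent}(e^{sg})/(s^2\,\mathbb Ee^{sg})\le\log\mathbb Ee^\Gamma$. Integrate over $(0,1]$. ∎

**Lemma 2.** *If $Y\sim\mathrm{Poi}(\mu)$, $B\ge\max(1,\mu)$ and $0\le s\le1/(8B)$, then*
$$\mathbb E\exp\big(s\min(B,|Y-\mu|)^2\big)\le1+O(s\mu).$$

*Proof.* Let $\mu\ge1$. For $z\le B$ we have $sz^2\le z^2/(4(\mu+z))$. By (1), the expectation exceeds $1$ by at most
$$4s\int_0^Bze^{-z^2/(4(\mu+z))}dz\le4s\int_0^\infty z\big(e^{-z^2/(8\mu)}+e^{-z/8}\big)dz=O(s\mu).$$
For $\mu<1$ the excess is at most $s\,\mathbb E[(Y-\mu)^2e^{|Y-\mu|/8}]\le s\mu\big(e^{1/8}+\sum_{j\ge1}j^2e^{j/8}/j!\big)$. ∎

## 3 Main Result

We state four lemmas and derive the theorems from them. The lemmas are proved in Section 3.4. When $\Delta=(1-\eta)\delta$, we use the abbreviations
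$$\rho=\frac{\eta^2}\delta\sqrt{\frac LK},\qquad n_1=\frac{\sqrt{KL}+L}\delta,\qquad n_2=\frac K{\eta^2}\log(1+\rho),\qquad n_3=\frac L{\eta\delta}.$$
Theorem 1(b) then reads $n^*\asymp\min(n_1,n_2+n_3)$.

### 3.1 Key Lemmas

In each of the next two lemmas, $C$ is a sufficiently large universal constant.

**Lemma 3 (Capped collisions).** *For any source, if $n\ge C\big(\sqrt{kL}/\delta+(t+\delta)L/\delta^2\big)$, then Algorithm 1 has error at most $\delta$ with probability at least $1-6e^{-4L}$.*

**Lemma 4 (Smoothed support).** *Let $\delta\le\eta\le1$ and $p\in\mathcal C(K,(1-\eta)\delta)$. If $n\ge C\big(K\eta^{-2}\log(2+\rho)+n_3\big)$, then Algorithm 2 has error at most $\delta$ with probability at least $1-8e^{-4L}$.*

Say that $n$ samples *separate* a source $P_0$ from a family $(P_\sigma)$ if some test accepts $P_0$ and rejects each $P_\sigma$, in every case with probability at least $1-\epsilon$. If all these sources lie in $\mathcal C(K,\Delta)$ and $H_2(P_\sigma)<H_2(P_0)-2\delta$ for all $\sigma$, then $n^*$ samples separate them.

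**Lemma 5 (Change of measure).** *Let $Q$ be a source whose support contains that of every $P_\sigma$. Suppose $P_0\ge(1-r)Q$ pointwise, where $0\le r\le1/2$. For independent, identically distributed $\sigma,\sigma'$, put*
$$\Psi=\log\mathbb E\Big(\sum_xP_\sigma(x)P_{\sigma'}(x)/Q(x)\Big)^n.$$
*If $n$ samples separate $P_0$ from $(P_\sigma)$, then $\Psi+2rn\ge L/4$.*

Our main family is the following. Let $m\ge2$ divide $J$, and let $0<a\le1$. Split $\{1,\dots,J\}$ into blocks of size $m$, and let $\sigma$ select one symbol in each block. The *dented source* $P_\sigma$ is proportional to $1-a$ on the selected symbols and to $1$ on the others. Put
$$b=\frac a{1-a/m},\qquad\chi=\frac{(m-1)b^2}{m^2}.$$

**Lemma 6 (Dented sources).** *Every dented source has*
$$H_2=\log J-\log(1+\chi),\qquad t=\frac{\chi(1-a)}{(1-a/m)^2(1+\chi)^2}<\chi.\tag{2}$$
*If $n$ samples separate these sources from some $P_0\ge(1-r)U_J$ with $0\le r\le1/2$, then*
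$$n\gtrsim\min\left\{\frac Lr,\ \frac1\chi\Big(L+\frac Jm\log\big(1+m\sqrt{L/J}\big)\Big)\right\},\tag{3}$$
*where $L/0=\infty$. For $m\le12$ the second entry is $\gtrsim(\sqrt{JL}+L)/\chi$.*

The factor $1-a$ in (2) shapes the critical window. Deeper and rarer dents lose more entropy per unit of gap, but they are easier to see.

### 3.2 Proof of Theorem 1

**Upper bounds.** Since $10e^{-4L}\le\epsilon$, Lemmas 3 and 4 give estimators with a fixed sample size $O(n)$. In part (a) we have $\tau\ge2\delta$, so Lemma 3 gives the claim.

In part (b) we have $\tau\le3\delta$, so Lemma 3 gives $n^*\lesssim n_1$. If $\rho\le1$ or $\sqrt{L/K}\ge\eta$, then $n_2+n_3\gtrsim n_1$ and we are done. Otherwise $1<\rho<\eta^3/\delta$. Then $\delta<\eta$, and Lemma 4 gives $n^*\lesssim n_2+n_3$. This argument does not use $\delta\ge1/K$.

**Lower bounds.** We use five constructions, all on at most $K$ symbols. Unless stated otherwise, $J$ is the largest multiple of $m$ not exceeding $K$, $P_0=U_J$ and $r=0$. For $m=2$, the parameter $\chi$ increases continuously from $0$ to $1$ with $a$.

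*Construction 1: dense dents, for $\Delta\ge\delta$.* Take $m=2$. At $\chi=e^{2\delta}-1$ we have $t<\chi\le\tau$. By continuity, a slightly larger $\chi\le3\delta$ still has $t\le\tau$, and it lowers the entropy by more than $2\delta$. Lemma 6 gives $n^*\gtrsim n_1$.

*Construction 2: a spike, for $\delta\le\Delta\le\frac14\log K$.* We show $n^*\gtrsim\tau L/\delta^2$. By Construction 1 we may assume $\tau\ge4\delta$. Let $P^\omega=\omega\mathbf 1_{\{1\}}+(1-\omega)U_K$. This source satisfies
$$p_2=\frac1K+\omega^2\Big(1-\frac1K\Big),\qquad 1+t\le\frac{\max p}{p_2}\le\frac1{\max p}\le\frac1\omega .$$
Take $\omega=1/(1+\tau)\ge K^{-1/2}$ and $\omega'=(1+4\delta)\omega\le1$. Both sources lie in the class, and the ratio of their collision probabilities is at least $1+3\delta>e^{2\delta}$.

Apply Lemma 5 with $P_0=Q=P^\omega$ and $P_\sigma=P^{\omega'}$. By data processing for the chi-square divergence,
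$$\Psi\le\frac{n(\omega'-\omega)^2}{\omega(1-\omega)}=\frac{16n\delta^2}\tau .$$
This proves part (a).

From now on $\Delta=(1-\eta)\delta$ and $\delta\ge1/K$.

*Construction 3: deleted symbols, for $\eta\ge1/10$.* Take $a=1$ and $m=\lfloor1/(2\delta)\rfloor\le K$. Then $t=0$, $\chi=1/(m-1)$ and $\log(1+\chi)>1/m\ge2\delta$. By (3),
$$n^*\gtrsim L/\delta+K\log\big(1+\sqrt{L/K}/\delta\big)\gtrsim n_2+n_3 .$$

*Construction 4: sparse dents, for $\eta<1/10$.* Take
$$m=\lceil4+8\eta^2/\delta\rceil,\qquad \chi=2\delta(1+2\delta)>e^{2\delta}-1 .$$
Then $\delta m\le5\delta+8\eta^2\le1/3$, so $m\le K$. The corresponding value $b^2=\chi m^2/(m-1)$ satisfies
$$8\delta+16\eta^2\le b^2\le3\delta m\le1 .$$
Hence $a=b/(1+b/m)$ lies in $[4b/5,1]$. This gives $a^2\ge8\eta^2+32\delta^2$, so $a\ge2\eta+4\delta$. Since $m\ge4$, formula (2) yields
$$t\le\chi(1-a/2)\le2\delta(1+2\delta)(1-\eta-2\delta)\le2\delta(1-\eta)\le\tau .$$
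If $\eta^2\ge\delta$, then $m\asymp\eta^2/\delta$ and (3) gives $n^*\gtrsim n_2$. Otherwise $m\le12$ and $n^*\gtrsim n_1$. In both cases $n^*\gtrsim\min(n_1,n_2)$.

*Construction 5: rare symbols against dense dents, for $\eta<1/10$.* Let $J$ be the largest even number not exceeding $K/2$. Take $m=2$ and $\chi=\tau$. The dented sources lie in the class and have entropy $\log J-2\Delta$.

Put $r=2\eta\delta\le\tau$ and $P_0=(1-r)U_J+rU'$, where $U'$ is uniform on $J$ other symbols. With $s=r(1-r)$, this source has $Jp_2=1-2s$ and $J^2p_3=1-3s$. Therefore
$$t=\frac{s(1-4s)}{(1-2s)^2}\le r\le\tau,\qquad H_2(P_0)>\log J+r .$$
The entropies differ by more than $2\Delta+r=2\delta$, and (3) gives $n^*\gtrsim\min(n_1,n_3)$.

For $\eta<1/10$, Constructions 4 and 5 together give $n^*\gtrsim\min(n_1,n_2+n_3)$. This proves part (b). ∎

*Proof of Corollary 1.* We always have $n_2\le n_1$. Let $L=\log 3$. If $\rho\le1$, then $n_2\asymp n_1$. If $\rho>1$, then $n_2\gtrsim K/\eta^2\gtrsim n_3$, because $1/\delta\le K$. ∎

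### 3.3 Proof of Theorem 2

**Lower bounds.** An estimator for $(\Delta,\delta)$ also works for $(0,1/K)$. So Theorem 1(b) gives $n^*\gtrsim K\log K+KL$.

Now let $\kappa\ge1/3$. Take $J=m=2$ and $\chi$ slightly larger than $\tau$. As in Construction 1, the dented sources lie in the class. Their entropy is strictly below $\log2-2\Delta$.

Let $P_0=(1-r)U_2+rU'$, where $U'$ is uniform on $J'$ other symbols. As $J'\to\infty$, we have $1+t\to1/(1-r)$ and $H_2\to\log2-2\log(1-r)$. Take $r$ slightly below $1-e^{-2\Delta}$ and then $J'$ large. This puts $P_0$ in the class, with entropy arbitrarily close to $\log2+4\Delta$. The entropy difference can thus be made larger than $6\Delta\ge2\delta$. Since $r,\chi=O(\delta)$, bound (3) gives $n^*\gtrsim L/\delta$.

**Upper bounds.** We proved the upper bound of Theorem 1(b) without assuming $\delta\ge1/K$. Moreover,
$$K\log(1+L/\delta)\le K\log K+K\log\big(1+L/(K\delta)\big)\le K\log K+L/\delta .$$
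Hence $n^*=O_\kappa(K\log K+L/\delta)$ for every $\kappa<1$.

Let $\kappa<1/3$, and fix a small $\zeta=\zeta(\kappa)\le1/100$. If $K\delta>\zeta^2/4$, the bound just proved suffices. Otherwise put $y_x=kp(x)$. Since $\tau\le\delta$,
$$\sum_x(2y_x-y_x^2)=k,\qquad\sum_xy_x(1-y_x)^2=kt\le\zeta^2/4 .$$
Call $x$ heavy if $y_x>1/2$, and light otherwise. Heavy symbols have $|y_x-1|\le\zeta$, and the light values $y_x$ sum to at most $\zeta^2$. If there are $S$ heavy symbols, then
$$k-S=\sum_{\text{light}}(2y_x-y_x^2)-\sum_{\text{heavy}}(1-y_x)^2\in\Big[-\frac{kt}{1-\zeta},\ \frac{2kt}{(1-\zeta)^2}\Big].$$
Thus $H_2-\log S$ lies between $-(2+O(\zeta))\Delta$ and $(4+O(\zeta))\Delta$. The estimate $\log S+\Delta$ has error at most $(3+O(\zeta))\kappa\delta$, which is at most $\delta$ for small $\zeta$.

To find $S$, take $n=C(K\log K+KL)$ samples. There are at most $2K$ heavy symbols. By Chernoff and union bounds, with probability at least $1-\epsilon$ each of them occurs between $0.9n/k$ and $1.1n/k$ times, and all light symbols together occur at most $0.1n/k$ times. Then $S$ is the number of symbols whose frequency is at least half the largest frequency. ∎

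### 3.4 Proofs of the Lemmas

**Proof of Lemma 3.** Put $\lambda=np_2$, $\mu_x=np(x)$, and
$$f_B(j)=2\sum_{0\le i<j}\min(i,B),\qquad S_B=\sum_xf_B(N_x).$$
The condition in step 2 is $S_{\beta v}/v\le N^2$, and its left side is nonincreasing in $v$. It therefore suffices to prove
$$|S_B-p_2N^2|\le\tfrac\delta2\,p_2N^2\qquad\text{for the two values }B=\beta p_2e^{\pm\delta}.\tag{4}$$

Both values lie within a factor two of $\delta n\lambda/(400L)$. The assumption on $n$ gives $B\gtrsim C\lambda(1+t/\delta)$ and $B\gtrsim C^2/\delta$. In particular $B\ge\max(1,2\lambda)$. Also, the quantity
$$V=\sum_x\mu_x\big((\mu_x-\lambda)^2+\mu_x\big)=n\lambda(\lambda t+1)$$
satisfies $V/B=O(\delta n\lambda/C)$.

Let $g(j)=f_B(j)-2\lambda j$ and $T=\sum_xg(N_x)$. Then
$$S_B-p_2N^2=T+n\lambda-p_2(N-n)^2.\tag{5}$$

*Bias.* Without the cap, $T$ would have mean $-n\lambda$. We have
$$0\le j(j-1)-f_B(j)\le2j(j-1-B)_+,\qquad (j-B)_+\le\frac{(j-\lambda)^2}{4(B-\lambda)}\le\frac{(j-\lambda)^2}{2B}.$$
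Hence $|\mathbb ET+n\lambda|\le2\sum_x\mu_x\mathbb E(N_x-B)_+\le V/B$.

*Fluctuations.* Let $\theta=1/(12B)$. Since $|Dg(j)|\le2\min(B,|j-\lambda|)$, Lemma 1 gives
$$\log\mathbb Ee^{\pm\theta(g(N_x)-\mathbb Eg(N_x))}\le\log\mathbb E\exp\big(8\theta^2\mu_x\min(B,|N_x-\lambda|)^2\big).$$
The right side is $O\big(\theta^2\mu_x((\mu_x-\lambda)^2+\mu_x)\big)$. For $\mu_x>B$ this follows from $B\le2(\mu_x-\lambda)$. For $\mu_x\le B$ it follows from
$$\min(B,|N_x-\lambda|)^2\le2(\mu_x-\lambda)^2+2\min(B,|N_x-\mu_x|)^2$$
and Lemma 2 with $s=16\theta^2\mu_x\le1/(9B)$. By independence and Markov's inequality, except with probability $2e^{-4L}$,
$$|T-\mathbb ET|\le O(V/B)+48LB\le O(\delta n\lambda/C)+\delta n\lambda/4 .$$

By (1), $(N-n)^2=O(nL)$ except with probability $2e^{-4L}$. In that case $p_2(N-n)^2=O(\delta n\lambda/C)$ and $N^2\ge\frac23n^2$. For large $C$, the absolute value of (5) is then at most $\delta n\lambda/3$, which proves (4). The two values of $B$ and the event on $N$ contribute a total failure probability of at most $6e^{-4L}$. ∎

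**Proof of Lemma 4.** *The first estimate.* By Lemma 3, step 1 needs
$$O\big(\sqrt{KL/(\eta\delta)}+L/(\eta\delta)\big)=O(K+n_3)$$
samples. So it succeeds except with probability $6e^{-4L}$. Fix a successful value $u$ and put $q=u/k$. Since $\delta\le\eta$,
$$|q-1|\le\sqrt{\eta\delta}/100\le\min(\gamma,\sqrt{\gamma\delta}).$$
In particular $u\le2K$, so $\lambda\gamma^2\gtrsim C\log(2+\rho)$.

Put $y_x=up(x)$. Then $N_x\sim\mathrm{Poi}(\lambda y_x)$, $\sum_xy_x=u$, and
$$\sum_x(2y_x-y_x^2)=k\big(1-(q-1)^2\big),\qquad\sum_xy_x(1-y_x)^2=u\big((q-1)^2+q^2t\big).\tag{6}$$
We will show that, up to small errors, $\hat k$ exceeds the first sum by an amount between zero and the second sum.

*The mean.* Let $h(y)=\mathbb E\varphi(\mathrm{Poi}(\lambda y))$. From $Df(j)=2\lambda^{-2}\sum_{i\ge j}\varphi(i)$ we get $F''=-2h$. Put $A=F(1)-F'(1)$. Taylor's formula at $1$ gives
$$F(y)-F'(1)y=A-(1-y)^2R(y),\qquad R(y)=\int_0^12(1-v)\,h(1-v+vy)\,dv .$$
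Since $F(0)=0$, we have $A=R(0)$. With $\psi=1-R/A$ it follows that
$$\mathbb E\hat k=\sum_x(2y_x-y_x^2)+\sum_x(1-y_x)^2\psi(y_x).\tag{7}$$

Jensen's inequality gives $h(z)\ge1-\gamma-z^2$, so $\frac12-\gamma\le A\le1$. From $-2j/\lambda^2\le D\varphi(j)\le0$ we get $-2z\le h'(z)\le0$. Thus $\psi$ is nondecreasing, $0\le\psi\le1$, and
$$A-R(y)\le\int_0^12(1-v)\big((1-v+vy)^2-(1-v)^2\big)dv=\frac{2y+y^2}6 .$$

We also need a lower bound on $\psi$. As $\lambda$ is large, $D\varphi(j)=-2j/\lambda^2$ for $j\le\frac34\lambda+1$. For $z\le\frac12$, Markov's inequality then gives
$$-h'(z)\ge2z\Pr[\mathrm{Poi}(\lambda z)\le\tfrac34\lambda]\ge2z/3 .$$
Hence $h(1-v)-h(1-v+vy)\ge\frac23(1-v)vy$ whenever $y\le\frac14$ and $v\ge\frac34$. Integrating shows $\psi(y)\gtrsim y$ on $[0,\frac14]$, and monotonicity extends this to $[0,1]$. Altogether, for a universal $c_0>0$,
$$c_0y\le\psi(y)\le\frac{y-y(1-y)/3}{1-2\gamma}\qquad(0\le y\le1).\tag{8}$$

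*Fluctuations.* We have $\varphi(i)\le2(1-\gamma/2-(i-1)/\lambda)_+$. Comparing the sum with an integral, and using $\lambda\gamma\ge8$, we obtain
$$0\le Df(j)/A\le\tfrac5\lambda\,(1-\gamma/4-j/\lambda)_+^2 .$$
Let $\theta=4L/(\gamma\delta u)$. Then $\theta/\lambda=4L/(\gamma\delta n)=O(1/C)$.

Fix $y>0$ and $Y\sim\mathrm{Poi}(\lambda y)$. Put
$$\bar y=\max(y,1),\qquad W=\big(\min(y,1)-\gamma/4-Y/\lambda\big)_+,\qquad s=400\theta^2y/\lambda\le\lambda\bar y/4 .$$
Since $(1-\gamma/4-Y/\lambda)_+^4\le8(1-y)_+^4+8W^4$, Lemma 1 gives
$$\log\mathbb Ee^{\pm\theta(f(Y)-F(y))/A}\le s(1-y)_+^4+\log\mathbb Ee^{sW^4}.$$

Suppose $W>z\ge0$. Then $w=z+\gamma/4$ is at most $1$, and $y-Y/\lambda>w+(y-1)_+\ge w\bar y$. By (1),
$$\Pr[W>z]\le\exp\big(-\lambda\bar yz^2/2-\lambda\gamma^2/32\big).$$
As $W\le1$ and $s\le\lambda\bar y/4$, this yields
$$\mathbb Ee^{sW^4}-1\le4s\,e^{-\lambda\gamma^2/32}\int_0^\infty z^3e^{-\lambda z^2/4}dz=32s\lambda^{-2}e^{-\lambda\gamma^2/32}.$$
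Sum over the symbols and apply Markov's inequality. Except with probability $2e^{-4L}$,
$$|\hat k-\mathbb E\hat k|\le c_1\sum_xy_x(1-y_x)_+^4+\frac{12800\,\theta u}{\lambda^3}e^{-\lambda\gamma^2/32}+\gamma\delta u,\tag{9}$$
where $c_1=400\theta/\lambda\le\min(c_0,1/3)$ for large $C$.

Substitute $L=\rho^2\delta^2K/\eta^4$. The ratio of the middle term of (9) to $\gamma\delta u$ is then
$$O\Big(\frac K{\eta^2n}\cdot\frac1{(\eta^2\lambda)^2}\cdot\rho^2e^{-\lambda\gamma^2/32}\Big).$$
This is at most $1$ for large $C$, because $\eta^2n/K\gtrsim C$ and $\lambda\gamma^2\gtrsim C\log(2+\rho)$.

*Conclusion.* The slack in (8) absorbs the first term of (9). Indeed, for all $y\ge0$ and both signs,
$$0\le(1-y)^2\psi(y)\pm c_1y(1-y)_+^4\le\frac{y(1-y)^2}{1-2\gamma}.$$
For $y\le1$ this follows from (8), and for $y>1$ from $0\le\psi\le1$. By (7) and (9),
$$-2\gamma\delta u\le\hat k-\sum_x(2y_x-y_x^2)\le\frac{\sum_xy_x(1-y_x)^2}{1-2\gamma}+2\gamma\delta u .$$
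Now insert (6), and use $(1+\gamma)^3/(1-2\gamma)\le1+6\gamma$ and $\tau\le3\delta$:
$$1-4\gamma\delta\le\hat k/k\le1+(1+6\gamma)\tau+4\gamma\delta\le e^{2\Delta}+22\gamma\delta .$$
Therefore $|\log\hat k-\Delta-H_2|\le\Delta+22\gamma\delta\le\delta$. ∎

**Proof of Lemma 5.** Let $\pi$ be the probability that the test rejects under $Q$. Since $P_0\ge(1-r)Q$, we have $\pi\le(1-r)^{-n}\epsilon\le e^{2rn}\epsilon$. The likelihood ratio of the mixture $\mathbb E P_\sigma^{\otimes n}$ with respect to $Q^{\otimes n}$ has second moment $e^\Psi$. By Cauchy–Schwarz, $(1-\epsilon)^2\le\pi e^\Psi$. Finally, $(1-\epsilon)^2\ge\epsilon^{3/4}$ for $\epsilon\le1/3$. ∎

**Proof of Lemma 6.** We have $JP_\sigma(x)=1+b(1/m-\mathbf 1_{x\in\sigma})$, which gives $Jp_2=1+\chi$. The two values of $P_\sigma$ differ by $b/J$. They carry total masses $(1-a)/(m-a)$ and $(m-1)/(m-a)$. Since $tp_2^2$ is the variance of $P_\sigma(X)$ for $X\sim P_\sigma$, formula (2) follows. The inequality $t<\chi$ uses $(1-a/m)^2>1-a$.

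Apply Lemma 5 with $Q=U_J$ and uniformly random $\sigma,\sigma'$. Let $I_i$ indicate that they agree in block $i$. These are independent Bernoulli variables with mean $1/m$, and
$$J\sum_xP_\sigma(x)P_{\sigma'}(x)=1+\frac{b^2}J\sum_{i=1}^{J/m}\Big(I_i-\frac1m\Big)\le1+\chi .$$
So $\Psi\le n\chi$. Put $z=nb^2/J$. Using $1+v\le e^v$, we also get
$$\Psi\le\frac Jm\log\mathbb Ee^{z(I_1-1/m)}\le\frac J{m^2}(e^z-1-z)\le\frac J{2m^2}(e^z-1)^2 .$$

By Lemma 5, either $2rn\ge L/8$ or $\Psi\ge L/8$. In the second case $n\ge L/(8\chi)$ and $z\ge\log(1+\frac m2\sqrt{L/J})$. Since $b^2\le2m\chi$, we obtain (3). The last claim follows by treating $L\le J$ and $L>J$ separately. ∎

## 4 Applications to Anomaly Detection

### 4.1 Health Tests for Random Number Generators

A health test for a stateless source with nominal entropy $h$ must distinguish $H_2\ge h$ from $H_2<h-d$. Suppose that a model of the device places both the healthy and the faulty source in $\mathcal C(K,\Delta)$.

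**Corollary 2.** *In the worst case over $h$, the sample complexity of this test, with both errors at most $\epsilon$, obeys the bounds of Theorems 1 and 2 with $\delta=d/2$, under the assumptions of those theorems.*

*Proof.* For the upper bound, compare the estimate with $h-\delta$. Each of our lower bounds separates one source $P_0$ from sources of entropy below $H_2(P_0)-2\delta$, so it applies with $h=H_2(P_0)$. ∎

The threshold thus falls at a drop of twice the gap. At constant confidence, detecting a drop of $d=2/K$ takes $\Theta(K\log K)$ samples if $\Delta=0.49d$, and $\Theta(K^{3/2})$ if $\Delta=0.5d$.

### 4.2 DDoS Detection

An attacker need not keep a promise, and two standard examples show that the savings are then lost. Let $K$ be even and $d\le1/10$. Suppose that normal traffic is exactly $U_K$, and that attack traffic may be any source on the same addresses with $H_2<\log K-d$. Every test then needs
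$$\Omega\big(\sqrt{KL}/d+L\sqrt{K/d}\big)$$
samples. The first term comes from Construction 1. For the second, the spike $P^\omega$ with $\omega=2\sqrt{d/K}$ has $Kp_2=1+4d(1-1/K)>e^d$. Lemma 5 applies with $P_0=P^\omega$, $Q=P_\sigma=U_K$, $r=\omega$ and $\Psi=0$.

## 5 Conclusion

At constant confidence, a gap bound $\Delta\ge\delta$ does not improve on the rate that an estimator can reach without being told the gap. For $\Delta<\delta$ and high precision, counting symbols replaces counting collisions, and the saving can be polynomial in $K$. We determined the whole transition for $\delta\ge1/K$. For $\delta<1/K$ our constants depend on $\Delta/\delta$, and the shape of the two critical windows there remains open.

## References

[Ada26] T. Adar, *Instance-optimal estimation of $L_2$-norm*, arXiv:2602.21937, 2026.

[AOST15] J. Acharya, A. Orlitsky, A. T. Suresh, and H. Tyagi, *The complexity of estimating Rényi entropy*, SODA 2015, pp. 1855–1869.

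[BC17] T. Batu and C. L. Canonne, *Generalized uniformity testing*, FOCS 2017.

[BLM03] S. Boucheron, G. Lugosi, and P. Massart, *Concentration inequalities using the entropy method*, Ann. Probab. **31** (2003).

[BM21] B. B. Bhattacharya and R. Mukherjee, *Sparse uniformity testing*, arXiv:2109.10481, 2021.

[Cat12] O. Catoni, *Challenging the empirical mean and empirical variance: a deviation study*, Ann. Inst. H. Poincaré Probab. Statist. **48** (2012).

[CCT17] O. Collier, L. Comminges, and A. B. Tsybakov, *Minimax estimation of linear and quadratic functionals on sparsity classes*, Ann. Statist. **45** (2017), 923–958.

[DGPP18] I. Diakonikolas, T. Gouleakis, J. Peebles, and E. Price, *Sample-optimal identity testing with high probability*, ICALP 2018.

[GP22] S. Gupta and E. Price, *Sharp constants in uniformity testing via the Huber statistic*, arXiv:2206.10722, 2022.

[Har68] B. Harris, *Statistical inference in the classical occupancy problem: unbiased estimation of the number of classes*, J. Amer. Statist. Assoc. **63** (1968).

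[IS03] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer, 2003.

[OS17] M. Obremski and M. Skorski, *Renyi entropy estimation revisited*, APPROX/RANDOM 2017, 20:1–20:15.

[Pan08] L. Paninski, *A coincidence-based test for uniformity given very sparsely sampled discrete data*, IEEE Trans. Inform. Theory **54** (2008).

[Sko] M. Skorski, *Improved estimation of collision entropy in high and low-entropy regimes and applications to anomaly detection*, manuscript.

[Skó26] M. Skórski, *Birthday estimators are uniformly optimal for Rényi entropy*, arXiv:2610.28581, 2026.

[Wu00] L. Wu, *A new modified logarithmic Sobolev inequality for Poisson point processes and several applications*, Probab. Theory Related Fields **118** (2000), 427–438.
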